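# The blessing of dimensionality ends at $p=mn/4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a modular latent factor model, each of $p$ observed variables is a noisy copy of one of $m$ hidden factors. Ver Steeg et al. gave evidence that the structure of such a model becomes easier to learn from $n$ samples as $p$ grows. We ask which $p$ is best. For their Gaussian model we compute the smallest achievable probability of getting the structure wrong, up to a factor $1+o(1)$, allowing $m$ to be exponentially large in $n$. Whenever exact recovery is possible at all, this probability is smallest when each factor has $(1+o(1))\,n/4$ children. The constant depends on neither the signal-to-noise ratio $s$ nor the number of factors. At the best dimension the sample complexity is $(4\log m+3\log\log m)/\log(1+s)+O(1)$, and a polynomial-time estimator attains it. The same constant $1/4$ governs K-means with arbitrary well-separated factors, provided that the group sizes are known or the signal is weak.

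## 1 Introduction

In many experiments it is cheap to measure more variables and expensive to collect more samples. One would then like to know whether the extra variables help to reveal the structure of the system. Ver Steeg, Harutyunyan, Moyer and Galstyan [1] argued that they do for *modular* latent factor models, in which every observed variable has one latent parent. They called the effect a blessing of dimensionality.

Their theoretical evidence is a lower bound on the number of samples needed to recover the structure exactly [1, Thm. C.1]. They observe that the bound falls as the number of variables $p$ grows, and that it tends to

$$\frac{2(1-\epsilon)\log m}{\log\big(1+s(1-1/m)\big)},\tag{1}$$

where $\epsilon$ is the error probability. As they point out, a lower bound can only suggest such an effect.

A new variable has a cost as well as a benefit. It tells us more about its parent, but it is also one more variable to place correctly. In this work we ask where the two balance: **given $n$ samples and $m$ factors, how many observed variables make the structure easiest to recover?**

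The answer is $p\approx mn/4$. With $k=p/m$ children per factor and $k$ of order $n$, the optimal error probability, when small, is proportional to

$$k^2e^{n/(2k)}.$$

The first factor counts the ways to exchange two variables between two groups. The second is the price of not knowing the latent factors. Over this whole range of $k$ the sample complexity changes only by an additive constant, so even a sharp recovery threshold cannot locate the optimum. We therefore determine the error probability itself.

## 2 Recovering modular structure

**Notation.** Let $m,k\ge2$ and $p=mk$. The structure is a partition $\mathcal G=\{G_1,\dots,G_m\}$ of the variables into groups of size $k$, and $\pi_i$ is the index of the group of variable $i$. We collect the $n$ samples of variable $i$ in a vector

$$X_i=\mu_{\pi_i}+\eta_i\in\mathbb R^n,\qquad \mu_a=\sqrt s\,Z_a,\tag{2}$$

where all $Z_a$ and $\eta_i$ are independent $\mathcal N(0,I_n)$. This is the model of [1, Thm. C.1]. Limits are taken as $n\to\infty$ with $s>0$ fixed, while $m$ and $k$ may depend on $n$. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ stays between two positive constants. The standard Gaussian upper tail is $\bar\Phi$.

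**Definition 2.1.** The *optimal error* is $\varepsilon(n,m,k)=\inf_{\hat{\mathcal G}}\max_{\mathcal G}\mathbb P_{\mathcal G}(\hat{\mathcal G}\ne\mathcal G)$, where the infimum is over all estimators.

Inverting the block covariance matrix shows that, up to a term common to all candidates, the log-likelihood of a partition $\mathcal H$ into blocks of size $k$ is

$$\frac{s}{2(1+ks)}\sum_{B\in\mathcal H}\Big|\sum_{i\in B}X_i\Big|^2.\tag{3}$$

The maximizer of (3) is almost surely unique and is Bayes optimal for the uniform prior. By symmetry its error probability is the same for every $\mathcal G$, so that probability equals $\varepsilon$.

A *swap* exchanges two variables between two groups of $\mathcal G$. It is *bad* if it increases (3). We will see that a given swap is bad with probability

$$q=\mathbb P\big(\mathsf T_n>\sqrt{n\sigma}\big),\qquad \sigma=\frac{(k-1)s^2}{1+ks},$$

where $\mathsf T_n$ has Student's distribution with $n$ degrees of freedom. The expected number of bad swaps is thus

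$$\Lambda=\binom m2k^2q .$$

This quantity determines the optimal error.

**Theorem 2.1.** If $k\to\infty$, $\log k=o(n)$ and $\Lambda=O(1)$, then $\varepsilon(n,m,k)\sim1-e^{-\Lambda}$.

Sec. A.3 contains the proof. The theorem covers both exponentially small errors and the critical window, where $m$ is exponential in $n$ and the error is of constant order.

Next we compare all dimensions, including those outside the range of Thm. 2.1. Put

$$\lambda=\frac{e^2}{16}\sqrt{\frac{1+s}{2\pi s}}\,\binom m2\,n^{3/2}(1+s)^{-n/2},\qquad \varepsilon^*(n,m)=\inf_{k\ge2}\varepsilon(n,m,k).$$

**Theorem 2.2.**

(a) Suppose $\lambda=O(1)$. If $4k/n\to x\in[0,\infty]$, then

$$\frac{-\log\big(1-\varepsilon(n,m,k)\big)}{\lambda}\longrightarrow x^2e^{2/x-2},\tag{4}$$

where the limit is $+\infty$ for $x\in\{0,\infty\}$. For large $n$ the infimum $\varepsilon^*$ is attained, every minimizer satisfies $k\sim n/4$, and $\varepsilon^*\sim1-e^{-\lambda}$.

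(b) If $\lambda\to\infty$, then $\varepsilon^*\to1$.

The profile in (4) has its minimum, $1$, at $x=1$, and it involves neither $s$ nor $m$. It is asymmetric. Four times too many variables multiply a small error probability by about $3.6$, while four times too few multiply it by about $25$.

**Corollary 2.1.** Fix $\epsilon\in(0,1)$ and let $m\to\infty$. The least $n$ for which some dimension allows error probability at most $\epsilon$ is

$$\frac{4\log m+3\log\log m}{\log(1+s)}+O(1).$$

Both statements are proved in Sec. A.4. In particular, for large $m$ no dimension comes within a factor two of the limit (1).

## 3 An optimal estimator

A bad swap forces the maximum likelihood estimator to fail, which gives the lower bound in Thm. 2.1. For the upper bound we must show that essentially nothing else goes wrong. This is the main difficulty when $m$ is exponentially large, because there are very many ways to mix the groups. We avoid a search over partitions by first locating the factors roughly. The problem then becomes linear, and its errors split into cycles.

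> **Algorithm 1.** Locate, assign, repair.
>
> **Input:** $X_1,\dots,X_p$, the parameters $m,k,s$, and constants $L,w,\alpha,\beta$ chosen in Sec. B.
>
> 1. *Locate.* Accept a point $y\in\sqrt{2\beta}\,\mathbb Z^n$ with $|y|\le(L+1)\sqrt n$ if at least $k/2$ of the $X_i$ lie in
> $$U(y)=\{x:\ |x-y|^2\le(1+\beta)n,\ \ |x|^2\ge(1+s-sw-\beta)n\}.$$
> Keep a maximal set of accepted points with mutual distances above $2\alpha\sqrt n$. Declare failure unless it has $m$ elements, and call them $\hat\mu_1,\dots,\hat\mu_m$.
> 2. *Assign.* Find $\hat\pi$ maximizing $\sum_i\langle X_i,\hat\mu_{\hat\pi_i}\rangle$ among assignments that use each label $k$ times.
> 3. *Repair.* List the pairs of variables whose exchange would increase (3) for the partition from step 2. Exchange them all, declaring failure if two pairs overlap.

**Proposition 3.1.** Assume the hypotheses of Thm. 2.1, and let $n^{-1}\log m\to R$. For suitable constants, the probability that no swap is bad and Algorithm 1 does not return $\mathcal G$ is $o(\Lambda)$.

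Sec. B gives the complete analysis. The grid has $e^{O(n)}$ points and step 2 is a linear assignment problem. If $R>0$, the number of arithmetic operations is therefore polynomial in $p$. This includes the sample size of Cor. 2.1. The degree of the polynomial is large, and we do not propose the algorithm for practical use.

## 4 Beyond Gaussian factors

One may suspect that the constant $1/4$ comes from the Gaussian law of the factors, or from telling the estimator the group sizes. To test this, let $\mu_1,\dots,\mu_m$ in (2) be arbitrary fixed vectors, and put

$$\Delta_{ab}=|\mu_a-\mu_b|,\qquad \Delta=\min_{a\ne b}\Delta_{ab}.$$

By conditioning, this covers factors that are non-Gaussian, correlated with each other, or dependent over time.

*Ordinary K-means* minimizes $\sum_{B\in\mathcal H}\sum_{i\in B}|X_i-\bar X_B|^2$ over all partitions $\mathcal H$ into $m$ nonempty blocks. *Balanced K-means* allows only blocks of size $k$, and coincides with the maximizer of (3).

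**Theorem 4.1.** Suppose $k\asymp n$, $\Delta^2=O(n)$ and $\Delta^2/\log p\to\infty$. Then

$$\mathbb P(\text{balanced K-means fails})\sim k^2\exp\Big(\frac n{2k}\Big)\sum_{a<b}\bar\Phi\Big(\frac{\Delta_{ab}}{\sqrt2}\Big),$$

$$\mathbb P(\text{ordinary K-means fails})\sim k\exp\Big(\frac{4n+\Delta^2}{16k}\Big)\sum_{a\ne b}\bar\Phi\Big(\frac{\Delta_{ab}}2\Big).$$

The expected number of misplaced variables is asymptotic to twice the failure probability in the first case, and to the failure probability in the second.

The proof is in Sec. C. The two sums do not involve $k$. Within the range $k\asymp n$, balanced K-means is therefore most reliable at $k\sim n/4$, whatever the configuration of the factors. Ordinary K-means is most reliable at $k\sim n/4+\Delta^2/16$. This is again $n/4$ for weak signals, where $\Delta^2=o(n)$.

The theorem also describes average accuracy, which is closer to what the experiments of [1] measure. For ordinary K-means the expected *fraction* of misplaced variables is proportional to $\exp((4n+\Delta^2)/(16k))$, so it keeps falling toward a plateau. For balanced K-means it is proportional to $ke^{n/(2k)}$, so even this fraction starts to rise at $k\sim n/2$.

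## 5 Related work

Whether a factor can have too many indicators was studied by simulation in confirmatory factor analysis [2], where the structure is given. For unknown structure, Bunea et al. [3] found the separation needed for exact variable clustering up to constants.

Read by variables, (2) is a Gaussian mixture with $p$ points in dimension $n$. Ndaoud [4] found the sharp exact recovery threshold for two components. Chen and Yang [5] extended it to $m=O(\log p/\log\log p)$ equal clusters, and Even et al. [6] treat general $m$ up to constants. In our notation the cutoff of [5] is $\Delta^2=4\big(1+\sqrt{1+n/(k\log p)}\big)\log p$. Formally minimizing this expression also suggests $k\approx n/4$. However, it varies by only $O(1)$ over $k\asymp n$, which is below the precision of that theorem. Sharp error exponents for partial recovery [7] are likewise too coarse for our question.

The closest results in precision concern critical windows. Esposito [8] treats a Gaussian block model with two balanced communities. The preprint [9] quantifies how learning an unknown high-dimensional template changes the probability of recovering all labels. Our factor $e^{n/(2k)}$ is an effect of the same kind, with classical antecedents in discriminant analysis [10]. To our knowledge, the exact error with exponentially many unknown centers and the optimal dimension are both new.

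Several of our tools are borrowed. Cycle decompositions, their circulant determinants and the dominance of transpositions come from Gaussian matching [11, 12]. Searching a net for the centers of a random mixture follows Romanov et al. [13]. The Poisson approximation is that of [14].

## 6 Conclusion

The blessing of dimensionality suggested in [1] is real, and for exact recovery it lasts until each factor has about $n/4$ children. Beyond that point more variables hurt. The results are asymptotic, and they assume equal group sizes and Gaussian noise. Thm. 2.2 compares all dimensions and all estimators, while Thm. 4.1 concerns K-means with $k\asymp n$. We have not analyzed linear CorEx, the method of [1], whose best dimension may be different.

---

# Supplementary material

## A Proofs

### A.1 Cycles and their costs

For every $k\ge2$,

$$\frac{s^2}{1+2s}\le\sigma\le s,\qquad 1+\sigma=(1+s)\Big(1-\frac1{k+1/s}\Big).\tag{5}$$

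Put $\rho=(1+\sigma)^{-n/4}$. Laplace's method at the endpoint gives, uniformly in $k$,

$$q=\frac{\Gamma(\frac{n+1}2)}{\sqrt\pi\,\Gamma(\frac n2)}\int_{\sqrt\sigma}^\infty(1+u^2)^{-\frac{n+1}2}du\ \sim\ \sqrt{\frac{1+\sigma}{2\pi n\sigma}}\;\rho^2.\tag{6}$$

A *cycle* of length $\ell\ge2$ is a cyclic sequence of variables $i_1,\dots,i_\ell$ from distinct groups. Applying it moves each $i_t$ into the group of $i_{t+1}$, so swaps are the cycles of length two. Let $Y_i$ be the mean of the other $k-1$ vectors in the group of $i$. Expanding the squares in (3) shows that applying a cycle to $\mathcal G$ lowers the log-likelihood by its *cost*

$$D=\frac\sigma s\sum_{t=1}^\ell\langle X_{i_t},\,Y_{i_t}-Y_{i_{t+1}}\rangle.\tag{7}$$

**Lemma A.1.** There are $c_0>0$ and $k_0$, depending only on $s$, such that the following hold.

(a) A swap has $D<0$ with probability $q$.

(b) A cycle of length $\ell\ge3$ has $\mathbb Ee^{-D/2}\le(e^{-c_0n}\rho)^\ell$.

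(c) Let two distinct swaps with costs $D,D'$ involve $g\in\{2,3\}$ groups in total. If $k\ge k_0$, then $\mathbb Ee^{-(D+D')/3}\le e^{-c_0n}\rho^g$. If $g=3$ and the swaps share a variable, this holds for all $k\ge2$.

*Proof.* In each coordinate, $X_i$ and $Y_i$ have variances $1+s$ and $s+1/(k-1)$, and covariance $s$. Let $\kappa^2=(1+s)/(1+\sigma)$. Then $(X_i,Y_i)$ has the law of $\big(\kappa(\nu+\eta),\frac s{\sigma\kappa}\nu\big)$ for independent $\nu\sim\mathcal N(0,\sigma I)$ and $\eta\sim\mathcal N(0,I)$. Pairs from distinct groups are independent. Hence

$$D\overset d=\sum_t\langle\nu_t+\eta_t,\ \nu_t-\nu_{t+1}\rangle.\tag{8}$$

Given the $\nu_t$, this is $\mathcal N(V/2,V)$ with $V=\sum_t|\nu_t-\nu_{t+1}|^2$.

(a) For $\ell=2$ we have $V\overset d=4\sigma\chi_n^2$. So $\mathbb P(D<0)=\mathbb E\,\bar\Phi(\sqrt\sigma\chi_n)=q$.

(b) The form $V$ is circulant, with eigenvalues $4y_j$, where $y_j=\sin^2(\pi j/\ell)$. Therefore

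$$\mathbb Ee^{-D/2}=\mathbb Ee^{-V/8}=\prod_{j=0}^{\ell-1}(1+\sigma y_j)^{-n/2}.$$

By strong concavity on $[0,1]$,

$$\log(1+\sigma y)\ge y\log(1+\sigma)+\frac{\sigma^2}{2(1+\sigma)^2}\,y(1-y).$$

For $\ell\ge3$ we have $\sum_j y_j=\ell/2$ and $\sum_j y_j(1-y_j)=\ell/8$. Together with (5), this proves (b).

(c) The expectation is the $n$-th power of its value for one coordinate. First consider the limit $k=\infty$, where $Y_i=\mu_{\pi_i}$ and $\sigma=s$. Let the swaps join groups $a,b$ and $a,b'$, and let them share $\delta\in\{0,1\}$ variables. Put $u=\mu_a-\mu_b$ and $u'=\mu_a-\mu_{b'}$. Given the factors, $D+D'$ is Gaussian with mean $u^2+u'^2$ and variance $2(u^2+u'^2+\delta uu')$. So the value for one coordinate is

$$\mathbb E\exp\Big(-\tfrac19\big(2u^2+2u'^2-\delta uu'\big)\Big).$$

If $g=2$, then $u=u'\sim\mathcal N(0,2s)$, and this is at most $(1+4s/3)^{-1/2}<(1+s)^{-1/2}$. If $g=3$, then $(u\pm u')/\sqrt2$ are independent with variances $3s$ and $s$, and the value is

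$$\Big[\big(1+\tfrac{4-\delta}3s\big)\big(1+\tfrac{4+\delta}9s\big)\Big]^{-1/2}\le\Big[(1+s)\big(1+\tfrac59s\big)\Big]^{-1/2}<(1+s)^{-3/4}.$$

An exponential moment of a quadratic form in a centered Gaussian vector is finite on an open set of forms and covariances, and is continuous there. The strict inequalities therefore persist, with a uniform margin, for $k\ge k_0$.

If $g=3$ and $\delta=1$, the three variables lie in distinct groups. The representation (8) then applies jointly to both swaps for every $k$. The computation above is exact with $\sigma$ in place of $s$, and the margin is uniform by (5). ∎

### A.2 Poisson approximation

We use the following case of [14, Thm. 1]. Let $W=\sum_eI_e$ be a finite sum of indicators. Suppose each $I_e$ is independent of the family of indicators outside a set $N_e\ni e$. Then $|\mathbb P(W=0)-e^{-\mathbb EW}|\le b_1+b_2$, where

$$b_1=\sum_e\sum_{e'\in N_e}\mathbb EI_e\,\mathbb EI_{e'},\qquad b_2=\sum_e\sum_{e'\in N_e\setminus\{e\}}\mathbb EI_eI_{e'}.$$

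**Lemma A.2.** Select $m'\ge2$ groups and $h$ variables in each. Let $W$ count the bad swaps among the selected variables, and put $\Lambda'=\binom{m'}2h^2q$. Suppose that $\Lambda'=O(1)$, that $\log h=o(n)$, and that $h=1$ or $k\ge k_0$. Then $\mathbb P(W=0)=e^{-\Lambda'}+o(\Lambda')$.

*Proof.* Let $N_e$ consist of the selected swaps that share a group with $e$. Since $m'h\sqrt q\le2\sqrt{\Lambda'}$,

$$b_1\le2\Lambda'm'h^2q=O(\Lambda'h\sqrt q)=o(\Lambda').$$

By (6), $(m'\rho)^2=O(\sqrt n\,\Lambda')$. Markov's inequality and Lemma A.1(c) give

$$b_2\le h^4e^{-c_0n}\big[(m'\rho)^2+(m'\rho)^3\big]=o(\Lambda').$$

When $h=1$, distinct neighboring swaps involve three groups and share a variable, so that lemma applies for every $k$. ∎

### A.3 Proof of Theorem 2.1

**Theorem 2.1 restated.** If $k\to\infty$, $\log k=o(n)$ and $\Lambda=O(1)$, then $\varepsilon\sim1-e^{-\Lambda}$.

*Proof.* By Lemma A.2 with $m'=m$ and $h=k$, some swap is bad with probability $1-e^{-\Lambda}+o(\Lambda)$. On this event the maximum likelihood estimator fails, which bounds $\varepsilon$ from below.

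By (6), $n^{-1}\log m$ is bounded. Along any subsequence on which it converges, Prop. 3.1 gives $\varepsilon\le1-e^{-\Lambda}+o(\Lambda)$. Finally, $1-e^{-\Lambda}\asymp\Lambda$. ∎

### A.4 Proofs of Theorem 2.2 and Corollary 2.1

*Proof of Theorem 2.2.* Write $\mathcal E=-\log(1-\varepsilon)$. If $4k/n\to x\in(0,\infty)$, then (5) and (6) give $\Lambda/\lambda\to x^2e^{2/x-2}$. So (4) holds for such $x$ by Thm. 2.1.

The other cases need a lower bound that is valid for all $k$. Fix $A\ge2$. Put $h=1$ if $k\le\sqrt n$, and $h=\min(k,\lfloor An\rfloor)$ otherwise. Let $\Lambda_h=\binom m2h^2q$. We claim that

$$\mathcal E\ge(1-o(1))\,t\quad\text{for every bounded sequence }t\text{ with }0<t\le\Lambda_h.\tag{9}$$

To see this, take the least $m'\ge2$ with $\Lambda'\ge t$. Then $\Lambda'\le\max(3t,h^2q)=O(1)$. Since $1-\varepsilon\le\mathbb P(W=0)$, Lemma A.2 proves (9).

By (5) and (6),

$$\frac{\Lambda_h}\lambda\ge(1-o(1))\,\frac{16h^2}{e^2n^2}\exp\Big(\frac n{2(k+1/s)}\Big).$$

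The right side behaves as follows.

- If $x=0$, it tends to infinity.
- If $x=\infty$, its lower limit is $16A^2/e^2>A$.
- If $0<x<A$, its lower limit is $x^2e^{2/x-2}\ge1$.

For $\lambda=O(1)$ and $x\in\{0,\infty\}$, apply (9) with $t=A\lambda$ and let $A\to\infty$. This completes (4).

The profile in (4) has its unique minimum at $x=1$. Hence every sequence $k$ that does at least as well as $\lfloor n/4\rfloor$ satisfies $4k/n\to1$. For large $n$ there are only finitely many such $k$, and the rest of (a) follows.

For (b), take any sequence $k$ and pass to a subsequence on which $4k/n$ converges in $[0,\infty]$. For every large $A$ we have $\Lambda_h\to\infty$, so (9) applies with $t=A$. Thus $\mathcal E\to\infty$. ∎

*Proof of Corollary 2.1.* Let $n=(4\log m+3\log\log m)/\log(1+s)+t$ with $t=o(\log m)$. Then $\lambda\asymp(1+s)^{-t/2}$. By Thm. 2.2, $\varepsilon^*\to0$ if $t\to+\infty$ and $\varepsilon^*\to1$ if $t\to-\infty$, however slowly. Since $\varepsilon^*$ is nonincreasing in $n$, the claim follows. ∎

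## B Complete analysis of Algorithm 1

This section proves Prop. 3.1. Put $C=\frac12\log(1+s)$ and $\theta=s/(1+s)$. Since $\sigma\to s$ and $k=e^{o(n)}$,

$$p=e^{nR+o(n)},\qquad\Lambda=e^{-n(C-2R)+o(n)},\qquad R\le C/2 .$$

Call an event *negligible* if its probability is $o(\Lambda)$. Probability $O(e^{-2Cn})$ is enough. Below, $c$ denotes positive constants that do not depend on $n$.

### B.1 Typical data

Chi-square tail bounds and a union bound give constants $L,\delta_0>0$ such that, outside a negligible event, for all $i$ and $a\ne b$,

$$|\mu_a|,\,|X_i|\le L\sqrt n,\qquad|\mu_a-\mu_b|\ge\delta_0\sqrt n,\qquad|Y_i-\mu_{\pi_i}|\le k^{-1/4}\sqrt n.\tag{10}$$

We also need a precise lower bound on the norms of the factors.

**Lemma B.1.** There is $w\in(0,1)$ with $\theta w/2<C-R$ such that, outside a negligible event, $|\mu_a|^2\ge(1-w)sn$ for all $a$.

*Proof.* Let $\phi(y)=-\log(1-y)/y=1+y/2+y^2/3+\cdots$. The Chernoff bound for $\chi^2_n$ shows that the exceptional probability is at most $me^{-nI(w)}$, where $I(w)=\frac w2(\phi(w)-1)$. This is negligible if $I(w)>C-R$.

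Put $w_0=2(C-R)/\theta$. If $w_0\ge1$, any $w$ close enough to $1$ works.

Suppose $w_0<1$. Since $C=\theta\phi(\theta)/2$ and $R\le C/2$, we have $2w_0\ge\phi(\theta)$. The first three terms of the series give $\phi(y)\ge y+\frac{13}{16}$. Also, $\phi$ is convex, and its tangent at $2/3$ has slope $2.028\ldots$ and intercept $0.295\ldots$. Hence $\phi(y)\ge2y+\frac14$. Together these give

$$\phi(w_0)\ge\phi(\theta)+\tfrac14>1+\theta .$$

So $I(w_0)>\theta w_0/2=C-R$, and any $w$ slightly below $w_0$ works. ∎

Put $\gamma=c_0/2$, and call a cycle of length $\ell$ *cheap* if its cost is at most $\gamma n\ell$.

**Lemma B.2.** Outside a negligible event, every cheap cycle is a swap, and no two cheap swaps share a group.

*Proof.* By (6), $(p\rho)^2\asymp\sqrt n\,\Lambda$. There are at most $p^\ell$ cycles of length $\ell$. By Lemma A.1 and Markov's inequality, the two exceptional events have probabilities at most

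$$\sum_{\ell\ge3}\big(p\rho\,e^{-(c_0-\gamma/2)n}\big)^\ell\quad\text{and}\quad k^4e^{-(c_0-4\gamma/3)n}\big[(m\rho)^2+(m\rho)^3\big].$$

Both are $o(\Lambda)$. ∎

Now fix the remaining constants so that

$$0<\alpha<\min\Big(1,\ \frac{\delta_0}5,\ \frac\gamma{8L}\Big),\qquad0<\beta<\min\Big(\frac{\alpha^2}2,\ C-R-\frac{\theta w}2\Big).$$

### B.2 Locating the factors

**Lemma B.3.** Outside a negligible event, step 1 returns $m$ points, and after relabeling $|\hat\mu_a-\mu_a|\le\alpha\sqrt n$ for all $a$.

*Proof.* We first show that every factor is found. Condition on factors that satisfy their bounds in (10) and Lemma B.1. The grid point $y$ nearest to $\mu_a$ has $|y-\mu_a|^2\le\beta n/2$. For $i\in G_a$, the conditional means satisfy

$$\mathbb E|X_i-y|^2\le(1+\beta/2)n,\qquad \mathbb E|X_i|^2\ge(1+s-sw)n.$$

So these variables miss $U(y)$ independently, each with probability at most $e^{-cn}$. The point $y$ is rejected with probability at most $2^ke^{-cnk/2}$.

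Next we show that every accepted point is near a factor. Fix a grid point $y$. Unconditionally, $X_i\sim\mathcal N(0,(1+s)I)$. The set $U(y)$ has volume at most $(2\pi e(1+\beta))^{n/2}$. Bounding the density on it by the norm constraint gives

$$\mathbb P\big(X_i\in U(y)\big)\le e^{-n(C-\theta w/2-\beta)}\le e^{-cn}/p .$$

The groups are independent. Hence at least $\sqrt k/2$ of them meet $U(y)$ with probability at most $e^{-cn\sqrt k/2}$.

Now condition on a factor with $|y-\mu_a|>\alpha\sqrt n$. Each of its children has $\mathbb E|X_i-y|^2\ge(1+2\beta)n$, so it lies in $U(y)$ with probability at most $e^{-cn}$. At least $\sqrt k$ of them do so with probability at most $(ke^{-cn})^{\sqrt k}$.

Since $k\to\infty$, all three exceptional events remain negligible after a union bound over $e^{O(n)}$ grid points and groups. Outside them, a grid point farther than $\alpha\sqrt n$ from every factor captures fewer than $\frac{\sqrt k}2\cdot\sqrt k$ variables and is rejected.

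Accepted points near the same factor are at most $2\alpha\sqrt n$ apart. Those near different factors are more than $3\alpha\sqrt n$ apart. So step 1 keeps exactly one point per factor. ∎

### B.3 Assignment and repair

Assume (10), the conclusions of Lemmas B.2 and B.3, and that every swap has positive cost. A swap of cost zero occurs with probability zero. It remains to show that steps 2 and 3 return $\mathcal G$.

**Step 2.** Draw an edge $\pi_i\to\hat\pi_i$ for each misplaced variable. In-degrees equal out-degrees, so the edges split into simple directed cycles. Sending the variables of one cycle back to their true groups preserves the block sizes. Optimality of $\hat\pi$ therefore gives

$$\sum_t\langle X_{i_t},\ \hat\mu_{\pi_{i_t}}-\hat\mu_{\pi_{i_{t+1}}}\rangle\le0 .$$

For large $n$ we have $|Y_i-\hat\mu_{\pi_i}|\le2\alpha\sqrt n$. So each of these cycles has cost at most $4L\alpha n\ell\le\gamma n\ell/2$. By Lemma B.2, $\hat\pi$ differs from $\pi$ by a set $\mathcal S$ of swaps on disjoint pairs of groups, each of cost at most $\gamma n$.

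**Step 3.** Consider exchanging two variables $i,j$ from different blocks of $\hat\pi$. If $\{i,j\}\in\mathcal S$, the log-likelihood rises by the cost of that swap. If neither block is touched by $\mathcal S$, it falls by the cost of the swap $\{i,j\}$. We show that it also falls in all other cases.

For an assignment $\pi'$ define

$$F(\pi')=\sum_i\langle X_i,\ \mu_{\pi_i}-\mu_{\pi'_i}\rangle .$$

This function is additive over the cycles of $\pi'$. By (7) and (10), a cycle of length at most four contributes its cost plus $o(n)$.

Every block of $\hat\pi$ contains at most one misplaced variable, so its leave-one-out means are within $o(\sqrt n)$ of its factor. Apply (7) with $\hat\pi$ in place of the true partition. It shows that the exchange lowers the log-likelihood by the increase in $F$, up to a uniform error $o(n)$.

The exchange removes the swaps of $\mathcal S$ that contain $i$ or $j$, and it creates one new cycle:

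| Misplaced among $i,j$ | Swaps removed | New cycle |
|---|---|---|
| neither | 0 | a swap outside $\mathcal S$ that shares a group with one in $\mathcal S$ |
| one | 1 | such a swap, or a cycle of length 3 |
| both | 2 | a cycle of length 4 |

By Lemma B.2 the new cycle is not cheap. Its length exceeds the number of removed swaps, each of which cost at most $\gamma n$. So the log-likelihood falls by at least $\gamma n-o(n)$.

The pairs listed in step 3 are therefore exactly those of $\mathcal S$, and the output is $\mathcal G$. This proves Prop. 3.1. ∎

## C Arbitrary factors

This section proves Thm. 4.1. Put $r=2$ for balanced K-means and $r=1$ for ordinary K-means. Say that a partition $\mathcal H$ *wins* if its K-means objective is at most that of $\mathcal G$. Let $d(\mathcal H)$ be the number of misplaced variables under the best matching of blocks to groups.

The allowed partitions closest to $\mathcal G$ have $d=r$. They are swaps if $r=2$ and single moves if $r=1$, and we call them *elementary*. By the Mills ratio estimate and $\Delta=O(\sqrt n)$, the expression claimed for the failure probability is at least a constant times $e^{-r\Delta^2/8}$.

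### C.1 Distant partitions

Let $P$ and $P'$ be the orthogonal projections onto the spans of the block indicators of $\mathcal G$ and $\mathcal H$. Let $X$ be the $p\times n$ data matrix and $M=\mathbb EX$. Define

$$J=k\,(m-\operatorname{tr}PP')=\sum_{B\in\mathcal H}\Big(|B|-\frac1{|B|}\sum_a|B\cap G_a|^2\Big).$$

**Lemma C.1.** For every partition $\mathcal H$ into $m$ nonempty blocks:

(a) $\mathbb P(\mathcal H\text{ wins})\le\exp\big(\frac{nJ}{4k}-\frac18\|(I-P')M\|_F^2\big)$.

(b) $\|(I-P')M\|_F^2\ge\Delta^2J/2$. For an elementary partition involving groups $a,b$, this norm squared equals $\Delta_{ab}^2J/2$.

(c) $J\ge d/2$. If $d$ is bounded, then $J=2d+O(1/k)$.

*Proof.* (a) With $A=P'-P$, the partition wins exactly when $\operatorname{tr}X^\top AX\ge0$. For a column $x\sim\mathcal N(v,I)$ of $X$,

$$\mathbb Ee^{x^\top Ax/4}=\det(I-A/2)^{-1/2}\exp\Big(\tfrac14v^\top(A+A^2/2)(I-A^2/4)^{-1}v\Big).$$

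We have $\operatorname{tr}A=0$ and $\|A\|\le1$. Using $-\log(1-y)\le y+y^2$ for $|y|\le\frac12$, the determinant factor is at most $\exp(\frac18\operatorname{tr}A^2)=e^{J/(4k)}$.

Next, $Pv=v$, the matrix $A^2$ commutes with $P$, and $PAP=-PA^2P$. So the exponent equals $-\frac18v^\top A^2(I-A^2/4)^{-1}v$, which is at most $-\frac18|(I-P')v|^2$. Multiply over the columns and apply Markov's inequality.

(b) This follows from the identity $\|(I-P')M\|_F^2=\sum_B\frac1{2|B|}\sum_{i,j\in B}|\mu_{\pi_i}-\mu_{\pi_j}|^2$.

(c) Label each block by its most frequent group. Let $u$ count the variables whose group differs from the label of their block. Then $J\ge u$.

At most $u/k$ groups label no block. There are as many blocks as groups, so at most $u/k$ groups label more than one block. Match every group that labels exactly one block to that block, and complete the matching arbitrarily. This misplaces at most $u+k\cdot u/k$ variables, so $d\le2J$.

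If $d$ is bounded, every block has size $k+O(1)$. A block with $d_B$ misplaced variables then contributes $2d_B+O(1/k)$ to $J$. ∎

For $d>r$ and large $n$, part (c) gives $J\ge\max(2r+1,d/2)$. At most $p^{2d}$ partitions have a given value of $d$. Since $\log p=o(\Delta^2)$ and $n/k=O(1)$,

$$\sum_{\mathcal H:\,d(\mathcal H)>r}d(\mathcal H)\,\mathbb P(\mathcal H\text{ wins})\le e^{-(2r+1-o(1))\Delta^2/16}=o\big(e^{-r\Delta^2/8}\big).\tag{11}$$

Call groups $a,b$ *close* if $\Delta_{ab}^2\le\Delta^2+40\log p$. By Lemma C.1, an elementary partition on any other pair wins with probability $O(p^{-5}e^{-r\Delta^2/8})$. There are at most $p^2$ elementary partitions. So pairs that are not close contribute $o(e^{-r\Delta^2/8})$ to the union bound, and likewise to the expressions in the theorem.

### C.2 One elementary partition

Let $a,b$ be close, and put $v=\mu_b-\mu_a$. Then $|v|^2\sim\Delta^2$. Let $\xi_a$ and $\xi_b$ be the mean noise vectors of the members of $G_a$ and $G_b$ that do not move, and put $\hat v=v+\xi_b-\xi_a$.

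The swap of $i\in G_a$ and $j\in G_b$ wins exactly when $\langle\zeta,\hat v\rangle\ge\tau$, where

$$\zeta=\eta_i-\eta_j,\qquad\tau=\langle v,\hat v\rangle .$$

Moving $i$ to $G_b$ wins exactly when $\frac k{k+1}|\eta_i-v-\xi_b|^2\le\frac{k-1}k|\eta_i-\xi_a|^2$. This is the event $\langle\zeta,\hat v\rangle\ge\tau+k^{-2}|\eta_i-\xi_a|^2$, where now

$$\zeta=2\eta_i,\qquad\tau=|v+\xi_b|^2-|\xi_a|^2 .$$

The extra term lies in $[0,n^{-1/2}]$ outside an event of probability $e^{-cn^{3/2}}$, which we may ignore because $\Delta^2=O(n)$.

In both cases $\zeta\sim\mathcal N(0,\frac4rI)$ is independent of $\xi_a$ and $\xi_b$. So the winning probability is squeezed between the values at $t=0$ and $t=n^{-1/2}$ of

$$\mathbb E\,\bar\Phi\Big(\frac{\sqrt r\,(\tau+t)}{2|\hat v|}\Big).\tag{12}$$

Let

$$\Xi=1+|\langle v,\xi_a\rangle|+|\langle v,\xi_b\rangle|+|\xi_a|^2+|\xi_b|^2.$$

Since $k\asymp n$ and $|v|^2=O(n)$, every fixed exponential moment of $\Xi$ is bounded for large $n$. Both $\tau+t$ and $|\hat v|^2$ equal $|v|^2+O(\Xi)$. Also, $|\xi_a|^2$ and $|\xi_b|^2$ equal $n/k+o_P(1)$, and $|\xi_a-\xi_b|^2=2n/k+o_P(1)$. Therefore

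$$\frac{(\tau+t)^2}{|\hat v|^2}=2\tau-|\hat v|^2+o_P(1)=|v|^2-\frac{2n}k+2\cdot\mathbf 1_{\{r=1\}}\langle v,\xi_a+\xi_b\rangle+o_P(1).$$

By the Mills ratio estimate, the integrand of (12) divided by $\bar\Phi(\sqrt r|v|/2)$ equals

$$(1+o_P(1))\exp\Big(\frac{rn}{4k}-\tfrac14\mathbf 1_{\{r=1\}}\langle v,\xi_a+\xi_b\rangle\Big).$$

This ratio is at most $e^{O(\Xi)}$. When $\Xi$ is below a small constant times $|v|^2$, the bound follows from the same estimate. Otherwise it follows from $1/\bar\Phi(\sqrt r|v|/2)\le e^{|v|^2}$. So the ratio is uniformly integrable and we may take expectations.

The Gaussian variable $\langle v,\xi_a+\xi_b\rangle$ has variance $2\Delta^2/k+o(1)$. We conclude that, uniformly over close pairs,

$$\mathbb P(\text{swap wins})\sim e^{n/(2k)}\,\bar\Phi\Big(\frac{\Delta_{ab}}{\sqrt2}\Big),\qquad\mathbb P(\text{move wins})\sim e^{(4n+\Delta^2)/(16k)}\,\bar\Phi\Big(\frac{\Delta_{ab}}2\Big).\tag{13}$$

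There are $k^2$ swaps per unordered pair of groups and $k$ moves per ordered pair. A union bound with (11) and (13) gives the upper bounds in Thm. 4.1.

### C.3 Two elementary partitions

The variable $|\langle\zeta,\hat v-v\rangle|$ also has bounded exponential moments of every fixed order. So outside an event of probability $O(e^{-\Delta^2})$, an elementary partition on a close pair can win only if the standard Gaussian variable $N=\sqrt r\langle\zeta,v\rangle/(2|v|)$ is at least $0.95\sqrt r\,\Delta/2$.

For two distinct such partitions, the correlation of $N$ and $N'$ is at most $\frac12+o(1)$:

- It is zero if they move disjoint sets of variables.
- It is at most $\frac12$ for two swaps that share one variable.
- For moves of one variable from group $a$ to groups $b\ne b'$, it equals $(\Delta_{ab}^2+\Delta_{ab'}^2-\Delta_{bb'}^2)/(2\Delta_{ab}\Delta_{ab'})\le\frac12+o(1)$.

The Gaussian tail bound for $N+N'$ shows that both win with probability $O(e^{-r\Delta^2/7})$. The sum over at most $p^4$ pairs is $o(e^{-r\Delta^2/8})$. Bonferroni's inequality and (13) now give the matching lower bounds.

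Finally, the expected number of misplaced variables is at least $r$ times the failure probability. It is at most $\sum_{\mathcal H}d(\mathcal H)\,\mathbb P(\mathcal H\text{ wins})$, summed over the allowed partitions. By (11) and (13), these two bounds are asymptotically equal. ∎
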